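# Rounding the Convex Relaxation of the Mumford–Shah Model: Convex Domains and Unimodal Fidelity Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the standard convex relaxation of the scalar, piecewise smooth Mumford–Shah model gives the global minimum of the energy up to an absolute constant factor, provided the domain is bounded and convex and the fidelity term is nonnegative and unimodal in the gray value. An image that achieves this bound lies between two level sets of the relaxed solution. For fidelity terms with two wells there is no such constant, even on a disk.

## 1 Introduction

The Mumford–Shah model [13] denoises an image and segments it at the same time. It approximates the data by a function that is smooth away from a set of edges, and charges for the length of those edges. The energy is not convex, and a descent method gives no indication of how far its output is from the global minimum.

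Chan, Esedoglu and Nikolova [8] removed this difficulty for two-phase, piecewise constant segmentation with known intensities. They solve a convex problem and threshold its solution, and the coarea formula shows that nothing is lost. A convex problem is also available for the full, piecewise smooth model [1, 14]. There the coarea formula fails, and the relaxation is now known not to be exact [6]. To our knowledge, no a priori bound on its error has been available in two or more dimensions.

In this paper we prove such a bound for gray-valued images on any bounded convex domain, a rectangle for instance. It rests on a substitute for the coarea formula. A relaxed function takes values in $[0,1]$, and all of its level sets may be very expensive. Nevertheless, *between* any two levels $\theta_1<\theta_2$ there is an image whose Mumford–Shah regularization energy is at most $C_0/(\theta_2-\theta_1)$ times the relaxed one. The constant $C_0$ is absolute: it does not depend on the dimension, the domain, the weights in the energy, or the range of gray values.

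Consequently, the true and relaxed minima differ by at most an absolute factor for every nonnegative fidelity term that is unimodal in the gray value. This covers the classical quadratic fidelity, $L^1$ and truncated fidelities, inpainting, and Dirichlet boundary conditions. The constant given by the proof is large. We work in the continuum and make no claims about discretizations or running times.

Section 3 states the main theorem and derives these consequences. Sections 4 and 5 prove it. Section 6 shows that the ratio of the two minima can be arbitrarily large once the fidelity term may have two wells.

## 2 Previous Work

The approach of [8] goes back to Strang's continuous max-flow min-cut theory [17]. Alberti, Bouchitté and Dal Maso [1] developed a calibration method for the Mumford–Shah functional, in which an image is represented by its subgraph. The associated convex functional was studied by Chambolle [7] and made into an algorithm by Pock, Cremers, Bischof and Chambolle [14]. For convex regularizers, this lifting followed by thresholding is exact [15]. For the Mumford–Shah functional there are coarea type results in one dimension [5, 7]. In the plane, Carioni and Patrini [6] recently showed that the lifting has a nonzero gap and that the crack-tip has no calibration.

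Approximation guarantees are known for finitely many labels. Kleinberg and Tardos [10] obtained the factor 2 for the Potts energy on graphs. Lellmann, Lenzen and Schnörr [12] carried their rounding over to the continuum, with the factor $2\max d/\min d$ for a metric $d$ on the labels. The discrete counterpart of the Mumford–Shah regularizer is $\min\{|i-j|^2,M\}$, for which Chekuri, Khanna, Naor and Zosin [9] obtained $O(\sqrt M)$. The last two bounds blow up as the gray levels are refined. They allow arbitrary fidelity terms, and Section 6 shows that no finite bound holds for the Mumford–Shah relaxation in that generality.

Our proof borrows three ideas. Overwriting labels according to random thresholds comes from [10, 12]. The kinetic energy in Section 5 is that of Benamou and Brenier [4]. The heat semigroup estimate in Section 4 is a variant of an argument of Ledoux [11]. What is new is that our random labels are *scales of tolerance* rather than gray values, and that they are blended continuously wherever an edge would be too expensive.

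## 3 The Mumford–Shah Model and Its Relaxation

Let $D\subset\mathbf R^N$ be bounded, open and convex. The letter $C$ always denotes an absolute constant. By an *image* we mean a bounded function $u\in SBV(D)$; see [2]. Its jump set is $S_u$. We set

$$MS(u)=\int_D|\nabla u|^2\,dx+\mathcal H^{N-1}(S_u),\qquad E(u)=MS(u)+\int_D g(x,u(x))\,dx,$$

where $g:D\times\mathbf R\to[0,\infty]$ is a Borel function. Positive weights in front of the two terms of $MS$ can be removed by rescaling the gray values and the energy.

We call $g$ *unimodal* if

$$g(x,t)\le\max\{g(x,t_1),g(x,t_2)\}\qquad\text{whenever } t_1\le t\le t_2. \tag{1}$$

The classical choice $g=\lambda(t-f(x))^2$, with $f$ the observed picture, is unimodal. So is any convex function of $t$, and any nondecreasing function of $|t-f(x)|$.

**The convex relaxation.** Let $\mathcal V$ be the set of measurable functions $v:D\times\mathbf R\to[0,1]$ that are nonincreasing and right continuous in $t$, and that for some $T$ equal $1$ when $t<-T$ and $0$ when $t>T$. Thus $v(x,t)=\mu_x((t,\infty))$ for a family of probability measures $\mu_x$. An image $u$ is represented by $\mathbf 1_u:=\mathbf 1_{\{t<u(x)\}}$.

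Let $\mathcal K$ be the set of fields $\varphi=(\varphi^x,\varphi^t)\in C_c^\infty(D\times\mathbf R;\mathbf R^N\times\mathbf R)$ such that

$$\varphi^t\ge\tfrac14|\varphi^x|^2,\qquad \Big|\int_{t_1}^{t_2}\varphi^x(x,t)\,dt\Big|\le1\quad\text{for all }x,t_1,t_2. \tag{2}$$

The relaxed energy of [1, 7, 14] is $\tilde E=\widetilde{MS}+G$, where

$$\widetilde{MS}(v)=\sup_{\varphi\in\mathcal K}\int\varphi\cdot Dv,\qquad G(v)=\int_D\int g(x,t)\,d\mu_x(t)\,dx .$$

Here $Dv$ is the distributional gradient. Testing with small fields shows that it is a finite measure when $\widetilde{MS}(v)<\infty$. Applying the first condition in (2) on the graph of $u$, and the second above $S_u$, gives $\widetilde{MS}(\mathbf 1_u)\le MS(u)$. Therefore $\inf\tilde E\le\inf E$.

**The usual way of recovering an image.** Thresholding $v$ at a level $\theta\in(0,1)$ produces

$$u^\theta(x)=\sup\{t:v(x,t)>\theta\},$$

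which is nonincreasing in $\theta$. If $\theta$ is uniformly distributed, then $u^\theta(x)$ has law $\mu_x$. So thresholding preserves the fidelity term on average. It offers no control of the regularizer.

**Example:** Let $D=(0,1)$ and let $\mu_x$ be uniform on $[Ax,Ax+A]$. Then $\partial_xv(x,\cdot)$ is the characteristic function of that interval, and (2) gives $\widetilde{MS}(v)\le1$. But $u^\theta=A(x+1-\theta)$, so $MS(u^\theta)=A^2$ for every $\theta$.

Now let $u$ lie between two levels that are $\delta$ apart. Over an interval of length $2\delta$ it must rise by at least $A\delta$. It therefore either jumps there or has Dirichlet energy at least $A^2\delta/2$. For large $A$ we get $MS(u)\ge\lfloor 1/(2\delta)\rfloor$.

**Proposed Method:** We look between the level sets. The example shows that the dependence on $\theta_2-\theta_1$ in the following statement has the optimal order.

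**Theorem 1** *There is an absolute constant $C_0\ge1$ with the following property. Let $D$ be bounded, open and convex, let $v\in\mathcal V$ with $\widetilde{MS}(v)<\infty$, and let $0<\theta_1<\theta_2<1$. Then there is an image $u$ such that*

$$u^{\theta_2}\le u\le u^{\theta_1}\ \text{ a.e.},\qquad MS(u)\le\frac{C_0}{\theta_2-\theta_1}\,\widetilde{MS}(v).$$

The proof is given in Sections 4 and 5. We first draw the consequences.

**Theorem 2** *Let $D$ be bounded, open and convex, and let $g\ge0$ be unimodal. For every $v\in\mathcal V$ and every integer $n\ge3$ there is an image $u$ with*

$$E(u)\le C_0\,n\,\widetilde{MS}(v)+\frac{n}{n-2}\,G(v).$$

*In particular,*

$$\inf\tilde E\le\inf E\le3C_0\inf\tilde E.$$

**Proof:** Assume that $\tilde E(v)<\infty$. For $i=2,\dots,n-1$, Theorem 1 gives an image $u_i$ with $u^{i/n}\le u_i\le u^{(i-1)/n}$ and $MS(u_i)\le C_0n\widetilde{MS}(v)$. Fix $x$, omit it from the notation, and set

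$$\gamma_i=n\int_{(i-1)/n}^{i/n}g(u^\theta)\,d\theta,\qquad i=1,\dots,n.$$

Let $Y$ be the set of $t$ such that $g(t')\ge g(t)$ for all $t'\ge t$. By (1), every number larger than an element of $Y$ belongs to $Y$. Also by (1), if $t\notin Y$ then $g(t')\ge g(t)$ for all $t'\le t$.

Hence $g(u_i)\le\gamma_{i-1}$ if $u_i\in Y$, and $g(u_i)\le\gamma_{i+1}$ otherwise. Since $u_i$ is nonincreasing in $i$, the first case occurs for an initial segment of the indices. No $\gamma_j$ is used twice, and so

$$\sum_{i=2}^{n-1}g(u_i)\le\sum_{j=1}^n\gamma_j=n\int g\,d\mu_x .$$

Integrate over $D$ and choose the best $i$. The last assertion is the case $n=3$. □

The case $n=3$ can be phrased as a procedure.

**Corollary 1** *Under the assumptions of Theorem 2, carry out these steps:*

1. *Find $v\in\mathcal V$ with $\tilde E(v)\le\inf\tilde E+\varepsilon<\infty$. This is a convex problem.*
2. *Threshold $v$ at the levels $1/3$ and $2/3$.*
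3. *Take the image $u$ between these levels that is constructed in Section 5.*

*Then $E(u)\le3C_0(\inf E+\varepsilon)$.*

Next we impose boundary values. By [6], the relaxation is not exact in this setting.

**Corollary 2** *Under the assumptions of Theorem 2, fix an image $u_0$. Restrict $E$ to images with the same trace on $\partial D$ as $u_0$, and $\tilde E$ to functions with the same trace on $\partial D\times\mathbf R$ as $\mathbf 1_{u_0}$. Then again $\inf\tilde E\le\inf E\le3C_0\inf\tilde E$.*

**Proof:** If $u^{2/3}\le u\le u^{1/3}$, then $|v-\mathbf 1_{u_0}|\ge1/3$ for $t$ strictly between $u(x)$ and $u_0(x)$. Thus

$$|u(x)-u_0(x)|\le3\int|v-\mathbf 1_{u_0}|(x,t)\,dt .$$

A $BV$ function has zero trace exactly when its $L^1$ norm on the boundary layer of width $\varepsilon$ is $o(\varepsilon)$. So the image in Theorem 2, with $n=3$, inherits the boundary condition from $v$. □

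By duality, a single smooth field certifies the global minimum up to a constant factor. This is an approximate max-flow min-cut theorem for the Mumford–Shah model.

**Corollary 3** *Under the assumptions of Theorem 2, suppose that $g$ is bounded and continuous in $t$ on $D\times[0,T]$, and infinite elsewhere. For $\varphi\in\mathcal K$ put*

$$\Lambda(\varphi)=\int_D\ \min_{0\le t\le T}\Big\{g(x,t)-\int_{-\infty}^t\operatorname{div}\varphi(x,\tau)\,d\tau\Big\}\,dx.$$

*Then $\sup_{\mathcal K}\Lambda\le\inf E\le3C_0\sup_{\mathcal K}\Lambda$.*

**Proof:** The quantity $\int\varphi\cdot Dv+G(v)$ is the integral of the expression in braces against $d\mu_x\,dx$. Its minimum over $v$ is $\Lambda(\varphi)$. It is affine in $\varphi$, and it is affine and continuous on the weakly compact convex set of Young measures on $D\times[0,T]$. The minimax theorem [16] gives $\sup\Lambda=\inf\tilde E$, and Theorem 2 applies. □

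## 4 Smoothing at a Single Scale

A change of gray value by $s$, spread over a length $s^2$, costs as much as an edge. So when an error of size $s$ can be tolerated, $s^2$ is the natural length on which to smooth. In this section we smooth a function where it is nearly constant on that length, and quantize it elsewhere.

Let $P_\tau$ be the Neumann heat semigroup of $D$, and let $\kappa(x,y)$ be the symmetric Markov kernel of $P_1$. We use the standard estimate, valid on every bounded convex domain,

$$\operatorname{Lip}(P_\tau f)\le\tau^{-1/2}\|f\|_\infty . \tag{3}$$

It holds in all spaces of nonnegative Riemannian Ricci curvature, which include convex Euclidean domains [3, Section 6]. For a box it follows from the Gaussian formula by reflection. This is where convexity enters the argument.

We also fix, for the rest of the paper, a smooth nondecreasing function $\Theta$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$.

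**Proposition 1** *Let $\omega\ge0$ be continuous on $\overline D$, and let $\omega$ and $z$ be $C^1$ on $\Omega=\{\omega>0\}$. Suppose that $s>0$, that $H,R\ge0$ are measurable, and that*

$$|\nabla z|,\ |\nabla\log\omega|\le\frac Hs+R\ \text{ on }\Omega,\qquad \mathcal E:=\int_\Omega\omega\,(H^2+R)\,dx<\infty .$$

*Then there are a relatively closed set $\Gamma\subset\Omega$ and a function $\tilde z$ on $\Omega$, locally Lipschitz off $\Gamma$, such that $|\tilde z-z|\le1$ and*

$$s^2\int_{\Omega\setminus\Gamma}\omega|\nabla\tilde z|^2\,dx+\int_{\Gamma\cap D}\omega\,d\mathcal H^{N-1}\le C\mathcal E . \tag{4}$$

**Proof:** Substitute $x=s^2x'$ and replace $H,R$ by $sH,s^2R$. Both sides of (4) are multiplied by $s^{2-2N}$, so we may assume that $s=1$.

*Step 1.* Let $f$ be Lipschitz on $\overline D$, with $|f|\le1$ and $|\nabla f|\le H'+R'$, where $H',R'\ge0$. Put $e(\tau)=\int\nabla f\cdot\nabla P_\tau f$. Expansion in Neumann eigenfunctions gives

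$$\|\nabla P_\tau f\|_2^2\le e(\tau),\qquad \iint\kappa(x,y)|f(x)-f(y)|^2\,dx\,dy=2\int_0^1e(\tau)\,d\tau .$$

By (3), $e\le\|H'\|_2\sqrt e+\tau^{-1/2}\|R'\|_1$. Hence $e\le\|H'\|_2^2+2\tau^{-1/2}\|R'\|_1$, and

$$\iint\kappa(x,y)|f(x)-f(y)|^2\,dx\,dy\le8\int_D(H'^2+R')\,dx. \tag{5}$$

*Step 2.* Extend $z$ by zero. For $x\in\Omega$ define

$$d(x,y)=\min\{1,|z(x)-z(y)|\},\qquad\Delta(x)=\int_D\kappa(x,y)\,d(x,y)^2\,dy .$$

We show that

$$\int_\Omega\omega\,\Delta\,dx\le C\mathcal E. \tag{6}$$

Write $Z=(z,\log\omega)$. For $n=(n_1,n_2)\in\mathbf Z^2$ let

$$f_n=(1-|z-n_1|)_+\,(1-|\log\omega-n_2|)_+$$

on $\Omega$, and let $f_n=0$ elsewhere. Each $f_n$ is Lipschitz on $\overline D$, since it vanishes where $\omega\le e^{n_2-1}$. On $\Omega$ we have $\sum f_n=1$ and $\sum n_1f_n=z$.

For $x\in\Omega$ and $y\in D$,

$$d(x,y)\le3\sum_{|n-Z(x)|_\infty\le3}|f_n(x)-f_n(y)| .$$

Indeed, if $y\in\Omega$ and $|Z(x)-Z(y)|_\infty<2$, this follows from

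$$z(x)-z(y)=\sum_n(n_1-z(x))(f_n(x)-f_n(y)).$$

In all other cases no $f_n$ is nonzero at both points, and the sum of absolute values is at least $1$. That sum has at most $49$ terms, and $\omega(x)\le e^{n_2+3}$ for each of them. Therefore

$$\omega(x)\,d(x,y)^2\le C\sum_ne^{n_2}|f_n(x)-f_n(y)|^2 .$$

Let $Q_n=\{x\in\Omega:|Z(x)-n|_\infty\le1\}$. Then $|\nabla f_n|\le2(H+R)\mathbf 1_{Q_n}$ and $\sum_ne^{n_2}\mathbf 1_{Q_n}\le C\omega$. Applying (5) to each $f_n$ and summing proves (6).

*Step 3.* Let $\pi(x,t)=(P_1\mathbf 1_{\{z>t\}})(x)$. It is nonincreasing in $t$, and it is $1$-Lipschitz in $x$ by (3). Define a trimmed local mean of $z$ by

$$\hat z(x)=\int_{\mathbf R}\big[\Theta(\pi(x,t))-\mathbf 1_{\{t<0\}}\big]\,dt .$$

Suppose that $\Delta(x)<1/4$ and $2\sqrt{\Delta(x)}<\tau\le1$. Chebyshev's inequality gives

$$\pi(x,z(x)+\tau)<\tfrac14,\qquad\pi(x,z(x)-\tau)>\tfrac34 .$$

These inequalities persist when the first argument moves to a nearby point $x'$. For such points,

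$$\hat z(x')=z(x)-\tau+\int_{z(x)-\tau}^{z(x)+\tau}\Theta(\pi(x',t))\,dt .$$

So $\hat z$ is $C\tau$-Lipschitz near $x$, and $|\hat z(x)-z(x)|\le\tau$. Letting $\tau$ decrease, we obtain

$$|\hat z-z|\le1\ \text{ on }\{\Delta<\tfrac14\},\qquad|\nabla\hat z|^2\le C\Delta\ \text{ a.e. there}. \tag{7}$$

*Step 4.* Choose $\alpha\in(1/8,1/4)$ and $\beta\in(0,1)$ uniformly at random, and set

$$\tilde z=\begin{cases}\hat z&\text{where }\Delta<\alpha,\\ \lfloor z+\beta\rfloor-\beta&\text{where }\Delta\ge\alpha,\end{cases}\qquad\Gamma=\{\Delta=\alpha\}\cup\{\Delta\ge\alpha,\ z+\beta\in\mathbf Z\}.$$

By (3), $|\Delta(x)-\Delta(x')|\le|x-x'|+2|z(x)-z(x')|$. Thus $\Gamma$ is relatively closed, $\tilde z$ is locally Lipschitz off $\Gamma$, and $|\tilde z-z|\le1$.

The first term of (4) is bounded by (6) and (7). By the coarea formula, the mean of the second term is at most

$$\int_{\{\Delta>1/8\}}\omega\,(8|\nabla\Delta|+|\nabla z|)\,dx\le C\int_{\{\Delta>1/8\}}\omega\,(1+H^2+R)\,dx\le C\mathcal E,$$

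where we used (6) once more. Some choice of $\alpha,\beta$ therefore satisfies (4). □

## 5 Combining the Scales

The available tolerance is determined by the spread of $\mu_x$, and a single $\mu_x$ may be spread over many scales. We produce one candidate image for each scale and then superpose the candidates at random. We treat smooth $v$ first.

**Proposition 2** *Let $v\in\mathcal V$ be smooth on $\overline D\times\mathbf R$. Put $\mu=-\partial_tv$, and let $I(x)$ be the smallest closed interval that contains the support of $\mu(x,\cdot)$. Suppose that*

$$\nabla_xv=a\mu+J, \tag{8}$$

*where $a$ is measurable, and $J$ is smooth and vanishes for large $|t|$. Set*

$$h(x)^2=\int|a|^2\mu\,dt,\qquad\rho(x)=\int|\partial_tJ|\,dt,$$

*and assume that $h\in L^2(D)$. Then there is an image $u$ with $u(x)\in I(x)$ for all $x$, and*

$$MS(u)\le C\int_D(h^2+\rho)\,dx.$$

**Proof:** *Step 1: The scales.* Define a center by

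$$b(x)=\int\big[\Theta(v(x,t))-\mathbf 1_{\{t<0\}}\big]\,dt=\int t\,\Theta'(v)\,\mu\,dt\ \in I(x).$$

Fix a smooth even function $\psi$, nondecreasing in $|t|$, that equals $0$ for $|t|\le1$ and $1$ for $|t|\ge2$. Let $\eta(t)=\psi(t)-\psi(t/2)$. Then $0\le\eta\le1$, and $\eta$ is supported in $1\le|t|\le4$. Like every nonnegative function with bounded second derivative, it satisfies $|\eta'|\le C\sqrt\eta$.

For $k\in\mathbf Z$ we write $s=2^k$ and $y=(t-b(x))/s$, and define

$$\Pi_k=\int\psi(y)\mu\,dt,\qquad m_k=\int\eta(y)\mu\,dt=\Pi_k-\Pi_{k+1},\qquad n_k=\int y\,\eta(y)\mu\,dt,$$

$$\sigma_k=(1-4\Pi_k)_+,\qquad\omega_k=m_k\,\sigma_{k+1}^2,\qquad\Omega_k=\{\omega_k>0\}.$$

The sequence $\sigma_k$ is nondecreasing. Since $\mu$ is bounded and has bounded support, $\sigma_k\equiv0$ for very negative $k$, and $\Pi_k\equiv0$ for large $k$. So only finitely many $\Omega_k$ are nonempty. Put

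$$p_k=\frac{12\,m_k}{\sigma_{k+1}}\ \text{ on }\{\sigma_{k+1}>0\},\qquad c_k=b+\frac s2\,\frac{n_k}{m_k}\ \text{ on }\Omega_k .$$

The number $c_k(x)$ is an average of midpoints $(b+t)/2$, where $t\in I(x)$ and $s\le|t-b|\le4s$. Hence

$$[c_k-\tfrac s2,\ c_k+\tfrac s2]\subset I(x),\qquad|c_k-b|\le2s. \tag{9}$$

*Step 2: Dividing the energy among the scales.* Let $A_k(x)=\{t:s\le|t-b(x)|\le4s\}$, and set

$$h_k^2=\int_{A_k}(|a|^2+h^2)\mu\,dt,\qquad\rho_k=\int_{A_k}\big(|\partial_tJ|+\rho\mu\big)\,dt .$$

Each $t$ belongs to at most three of the $A_k(x)$. Thus

$$\sum_k(h_k^2+\rho_k)\le6(h^2+\rho),\qquad m_kh^2\le h_k^2,\qquad m_k\rho\le\rho_k. \tag{10}$$

On $\Omega_k$ we have $\Pi_{k+1}<1/4$, so $\Theta'(v)$ vanishes for $|t-b|\ge4s$. Since $|J|\le\rho$, equation (8) gives

$$|\nabla b|=\Big|\int\Theta'(v)(a\mu+J)\,dt\Big|\le C(h+s\rho).$$

Equation (8) also gives, for any smooth function $\zeta$,

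$$\nabla\int\zeta(y)\mu\,dt=\frac1s\int\zeta'(y)(a-\nabla b)\mu\,dt-\int\zeta(y)\,\partial_tJ\,dt .$$

Take first $\zeta(y)=\eta(y)$ and $\zeta(y)=y\eta(y)$, for both of which $|\zeta'|\le C\sqrt\eta$. Then take $\zeta(y)=\psi(y/2)$. The Cauchy–Schwarz inequality yields, on $\Omega_k$,

$$|\nabla m_k|+|\nabla n_k|\le C\Big(\frac{\sqrt{m_k}\,h_k}{s}+\rho_k\Big),\qquad|\nabla\sigma_{k+1}|\le C\Big(\frac hs+\rho\Big).$$

Let $H_k=h_k/\sqrt{\omega_k}$ and $R_k=\rho_k/\omega_k$. By (10), and because $\sigma_{k+1}\le1$,

$$\frac{h_k}{\sqrt{m_k}},\ \frac h{\sigma_{k+1}}\le H_k,\qquad\frac{\rho_k}{m_k},\ \frac\rho{\sigma_{k+1}}\le R_k .$$

Using also $|n_k|\le4m_k$, we conclude that

$$|\nabla\log\omega_k|+|\nabla\log p_k|+\frac{|\nabla c_k|}s\le C\Big(\frac{H_k}s+R_k\Big)\quad\text{on }\Omega_k .$$

Apply Proposition 1 with the weight $\omega_k$, once to $z=2c_k/s$ and once to $z=\log p_k$. Multiply the first result by $s/2$. We obtain functions $u_k$ and $\ell_k$ on $\Omega_k$, locally Lipschitz off a relatively closed set $\Gamma_k$, such that $|u_k-c_k|\le s/2$, $|\ell_k-\log p_k|\le1$, and

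$$\int_{\Omega_k}\omega_k\big(|\nabla u_k|^2+4^k|\nabla\ell_k|^2\big)\,dx+\int_{\Gamma_k\cap D}\omega_k\,d\mathcal H^{N-1}\le C\int_D(h_k^2+\rho_k)\,dx. \tag{11}$$

By (9), $u_k(x)\in I(x)$ and $|u_k-b|\le3\cdot2^k$. These functions and sets are now fixed.

*Step 3: Random superposition.* Let $U_k$ be independent and uniform on $(0,1)$. Define the opacity of layer $k$ by

$$\chi_k=\big(\min\{1,(\ell_k-\log U_k+2)_+\}\big)^2\ \text{ on }\Omega_k,\qquad\chi_k=0\ \text{ elsewhere}.$$

On the set $\{\sigma_{k+1}>0\}$, where $p_k$ is continuous, we have

$$\chi_k=1\ \text{ if }U_k\le p_k,\qquad\chi_k=0\ \text{ if }U_k\ge e^3p_k. \tag{12}$$

Lay the larger scales over the smaller ones:

$$u=\sum_kV_k\,\chi_k\,u_k,\qquad V_k=\prod_{l>k}(1-\chi_l).$$

For each $x$ there is an index $k$ with $\sigma_k(x)=0<\sigma_{k+1}(x)$. For this index $\sigma_{k+1}\le4m_k$, so $p_k(x)\ge3$ and $\chi_k(x)=1$. It follows that $\sum_kV_k\chi_k=1$. Thus $u(x)$ is a convex combination of points of $I(x)$, and lies in $I(x)$.

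Layer $k$ can be seen only on the random set

$$B_k=\big\{x\in\Omega_k:\ U_k\le e^3p_k(x),\ \ U_l\ge p_l(x)\text{ for all }l>k\big\}.$$

Fix $x\in\Omega_k$. For $l>k$ we have $\sigma_l>0$, and so $\sigma_l/\sigma_{l+1}=1-p_l/3$. Bernoulli's inequality gives $(1-p_l)_+\le(\sigma_l/\sigma_{l+1})^3$. The product of these ratios telescopes, and $\sigma_l=1$ for large $l$. Therefore

$$\operatorname{Prob}(x\in B_k)\le e^3p_k(x)\,\sigma_{k+1}(x)^3=12e^3\,\omega_k(x). \tag{13}$$

*Step 4: The energy of $u$.* Fix the $U_k$ and a point $x\in D$. Let $k_*$ be the largest $k$ with $x\in\Omega_k$ and $U_k<p_k(x)$; it exists by Step 3. By (12), $\chi_{k_*}=1$ near $x$, so all lower layers are hidden there. For $k\ge k_*$, either $x\in B_k$ or $U_k>e^3p_k(x)$. In the second case $\chi_k=0$ near $x$.

Near $x$, then, $u$ is obtained by starting from $w=u_{k_*}$ and applying the updates

$$w\mapsto\chi_ku_k+(1-\chi_k)w$$

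in increasing order of $k$, for those $k>k_*$ with $x\in B_k$. In particular, the set of points of $D$ near which $u$ is not Lipschitz is a relatively closed subset of

$$\Gamma:=\bigcup_k(B_k\cap\Gamma_k\cap D).$$

In each update $|u_k-w|\le6\cdot2^k$, because both functions are within $3\cdot2^k$ of $b$. Also $|\nabla\chi_k|\le2\sqrt{\chi_k}\,|\nabla\ell_k|$. Differentiating the updates gives, almost everywhere,

$$|\nabla u|\le C\sum_kV_k\sqrt{\chi_k}\,\big(|\nabla u_k|+2^k|\nabla\ell_k|\big).$$

By (12), $V_k\chi_k$ vanishes outside $B_k$. Since $\sum V_k\chi_k=1$ and $V_k\le1$, the Cauchy–Schwarz inequality gives

$$|\nabla u|^2\le C\sum_k\mathbf 1_{B_k}\big(|\nabla u_k|^2+4^k|\nabla\ell_k|^2\big).$$

Take expectations and use (13), (11) and (10), in that order:

$$\mathbb E\Big[\int_D|\nabla u|^2\,dx+\mathcal H^{N-1}(\Gamma)\Big]\le C\sum_k\int_D(h_k^2+\rho_k)\,dx\le C\int_D(h^2+\rho)\,dx .$$

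Choose an outcome that satisfies this bound. A bounded function that is $W^{1,1}$ off a closed set of finite $\mathcal H^{N-1}$ measure belongs to $SBV$, and its jump set lies in that set up to an $\mathcal H^{N-1}$-null set [2, Proposition 4.4]. So $u$ is the required image. □

It remains to obtain (8) from the relaxed energy, and to confine the construction between the two given levels.

**Proof of Theorem 1:** Write $F=\widetilde{MS}(v)$ and $\delta=\theta_2-\theta_1$. Let $\mu=-D_tv$, which is the measure $d\mu_x\,dx$.

For $q\in C_c^\infty(D\times\mathbf R;\mathbf R^N)$ define

$$L(q)=\int\partial_tq\cdot D_xv=-\int\operatorname{div}_xq\,d\mu .$$

If $|q|\le1/2$, then $(\partial_tq,\frac14|\partial_tq|^2)\in\mathcal K$. Therefore

$$L(q)\le F+\tfrac14\|\partial_tq\|_{L^2(\mu)}^2 .$$

For $F>0$ this implies, by homogeneity,

$$|L(q)|\le2F\max\Big\{2\|q\|_\infty,\ \frac{\|\partial_tq\|_{L^2(\mu)}}{2\sqrt F}\Big\}\quad\text{for all }q .$$

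Regard $L$ as a functional of the pair $(q,\partial_tq)\in C_0\times L^2(\mu)$, and extend it by the Hahn–Banach theorem. We obtain a field $a\in L^2(\mu;\mathbf R^N)$ and a vector measure $j$ with

$$D_x\mu+\partial_t(a\mu)=j,\qquad\int|a|^2\,d\mu\le F,\qquad|j|(D\times\mathbf R)\le4F. \tag{14}$$

If $F=0$, then scaling $q$ toward zero shows that $L=0$, and (14) holds with $a=0$ and $j=0$.

Denote mollification in $(x,t)$ at radius $\varepsilon$ by a subscript $\varepsilon$. We work on the convex domain $D^\varepsilon=\{x\in D:\operatorname{dist}(x,\partial D)>2\varepsilon\}$. Put

$$a^\varepsilon=\frac{(a\mu)_\varepsilon}{\mu_\varepsilon},\qquad J^\varepsilon=\nabla_xv_\varepsilon-(a\mu)_\varepsilon,$$

with $a^\varepsilon=0$ where $\mu_\varepsilon=0$. Then $v_\varepsilon,a^\varepsilon,J^\varepsilon$ satisfy (8). Moreover $\partial_tJ^\varepsilon=-j_\varepsilon$, and $|a^\varepsilon|^2\mu_\varepsilon\le(|a|^2\mu)_\varepsilon$ by the Cauchy–Schwarz inequality. The corresponding functions $h,\rho$ thus satisfy $\int_{D^\varepsilon}(h^2+\rho)\le5F$.

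Let $\Phi(r)=\Theta((r-\theta_1)/\delta)$ and $w=\Phi(v_\varepsilon)$. Then $w$ satisfies (8) with density $\Phi'(v_\varepsilon)\mu_\varepsilon$, the same field $a^\varepsilon$, and remainder $\Phi'(v_\varepsilon)J^\varepsilon$. We have

$$\int|a^\varepsilon|^2\Phi'(v_\varepsilon)\mu_\varepsilon\,dt\le\frac C\delta h^2,\qquad\int\big|\partial_t\big(\Phi'(v_\varepsilon)J^\varepsilon\big)\big|\,dt\le\Big(\sup\Phi'+\int|\Phi''|\Big)\rho\le\frac C\delta\rho .$$

Proposition 2, applied to $w$, gives an image $u_{(\varepsilon)}$ on $D^\varepsilon$ with

$$MS(u_{(\varepsilon)})\le\frac{CF}\delta,\qquad\theta_1+\frac\delta4\le v_\varepsilon\big(x,u_{(\varepsilon)}(x)\big)\le\theta_2-\frac\delta4. \tag{15}$$

These images are uniformly bounded. By Ambrosio's theorem [2, Theorems 4.7 and 4.8], a uniformly bounded sequence with bounded $MS$ has a subsequence that converges in $L^1$ to an $SBV$ function, and $MS$ is lower semicontinuous along it. Apply this on an exhaustion of $D$ and take a diagonal subsequence. We get $u_{(\varepsilon)}\to u$ almost everywhere, where $u$ is an image on $D$ with $MS(u)\le CF/\delta$. We may also assume that $v_\varepsilon\to v$ almost everywhere.

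If $t>u^{\theta_1}(x)$, then $v(x,t)\le\theta_1$. For almost every such $(x,t)$, (15) forces $u_{(\varepsilon)}(x)<t$ for small $\varepsilon$. Hence $u\le u^{\theta_1}$ almost everywhere. In the same way $u\ge u^{\theta_2}$. □

## 6 Fidelity Terms with Two Wells

Our construction uses gray values that lie between those charged by $\mu_x$. Unimodality is what makes such values acceptable. We now show that without it, no method of rounding has a constant factor guarantee.

**Theorem 3** *Let $D$ be the unit disk in $\mathbf R^2$. For every $\varepsilon>0$ there is a fidelity term $g(x,t)=\lambda\operatorname{dist}(t,Z(x))$, where each $Z(x)$ is a union of at most two compact intervals, such that*

$$\inf\tilde E\le\varepsilon\qquad\text{and}\qquad\inf E\ge\tfrac12 .$$

**Proof:** Use polar coordinates $(r,2\pi\vartheta)$ with $0\le\vartheta<1$. Fix an integer $K\ge2$ and a number $0<\delta<1/2$. For $i=0,\dots,K-1$ let

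$$w_i=\delta(\vartheta+i)\ \text{ for }r>\delta^2,\qquad w_i=0\ \text{ for }r\le\delta^2 .$$

Their graphs form $K$ turns of a helicoid. Let $v=\frac1K\sum_i\mathbf 1_{w_i}$.

Across the slit $\{\vartheta=0,\ r>\delta^2\}$ the jumps telescope, and $v$ jumps by $\frac1K\mathbf 1_{(0,K\delta)}(t)$. By (2), the slit contributes at most $1/K$ to $\int\varphi\cdot Dv$. Away from the slit, each $\mathbf 1_{w_i}$ contributes at most the Dirichlet energy of $w_i$ plus the length of the circle $r=\delta^2$. Hence

$$\widetilde{MS}(v)\le\frac1K+\frac{\delta^2}\pi\log\frac1\delta+2\pi\delta^2 .$$

Choose $K$ and $\delta$ so that the right side is at most $\varepsilon$.

For $i=0,\dots,K-2$ let $Z_i(x)=[w_0,w_i]\cup[w_{i+1},w_{K-1}]$. For a positive integer $n$ set

$$i_n(x)=\lfloor nx_1\rfloor\bmod(K-1),\qquad g_n(x,t)=n\operatorname{dist}\big(t,Z_{i_n(x)}(x)\big).$$

Every $Z_i(x)$ contains all the values $w_l(x)$. So $G(v)=0$ and $\inf\tilde E\le\varepsilon$ for each of the fidelity terms $g_n$.

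Suppose that for every $n$ some image $u_n$ has energy less than $1/2$ with the fidelity term $g_n$. Truncation to $[0,K\delta]$ does not increase this energy. By Ambrosio's theorem, a subsequence of the truncated images converges in $L^1$ to an image $u$ with $MS(u)\le1/2$.

The functions $\mathbf 1_{\{i_n=i\}}$ converge weakly-$*$ to $1/(K-1)$, and

$$\int_{\{i_n=i\}}\operatorname{dist}(u_n,Z_i)\,dx\le\frac1{2n}.$$

Passing to the limit, we find that $u(x)\in Z_i(x)$ almost everywhere, for every $i$. The intersection of these sets is $\{w_0(x),\dots,w_{K-1}(x)\}$. So $u-\delta\vartheta\in\delta\mathbf Z$ almost everywhere in $r>\delta^2$.

No continuous function on a circle has this property. By the slicing theory of $BV$ functions [2, Section 3.11], $S_u$ therefore meets almost every circle about the origin with radius in $(\delta^2,1)$. This gives $\mathcal H^1(S_u)\ge1-\delta^2>1/2$, a contradiction. Hence some $g_n$ has the required properties. □

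**Remark:** We have not determined the best constant in Theorem 2, even for the quadratic fidelity term in the plane.
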